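\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Shamir's Secret Sharing over Near-Linear Prime Fields Resists Noisy 1-Bit Local Leakage at Threshold $n/(\log n)^{1/2-o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold secret sharing hides a secret from small coalitions, but promises nothing against an adversary who hears one bit from each of the $n$ parties. Shamir's scheme over a prime field $\F_p$ is now known to withstand such leakage when the threshold $t$ is a constant fraction of $n$. The known attacks, which tolerate noise, need $t=O(n/\log n)$. We show that for noisy leakage over small fields, the best ratio $n/t$ is at least a power of $\log n$. Let $n<p\le n(\log n)^{O(1)}$, and let each leaked bit be independently erased or flipped with an arbitrarily small constant probability. Then the $(n,t)$-Shamir scheme is $\exp(-\Omega(t))$-resilient once $t$ exceeds a constant multiple of $n\sqrt{\log\log n/\log n}$, for all evaluation points and all 1-bit leakage functions. Over the same fields and without noise, we show that interactive leakage reveals no more about packed secrets than entire shares of the same total length, up to $O(n\log\log n)$ bits. Both results rest on a list recovery bound for Reed--Solomon codes of rate $R$ over these fields, with input lists of size $n^{1-R}/O(\log n)$ and output lists of size $e^{O(n)}$.
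\end{abstract}

\section{Introduction}

In the threshold schemes of Shamir~\cite{Sha} and Blakley~\cite{Bla}, a secret is split among $n$ parties so that any $t$ of them can recover it and any $t-1$ learn nothing. A side channel does not respect this division, since it may expose a little of every share. Benhamouda, Degwekar, Ishai, and Rabin~\cite{BDIR} modeled this threat by letting the adversary apply an arbitrary function with a short output to each share; see also Goyal and Kumar~\cite{GK}. They asked how small the threshold of Shamir's scheme over a prime field can be if every party leaks one bit.

The first answer was $t\ge0.907n$~\cite{BDIR}. The constant was lowered in several steps, reaching $0.69$~\cite{KK} and $0.668$~\cite{Kas} under restrictions on the field size. Sun and Wootters~\cite{SW} and Nguyen~\cite{Ngu} went below $1/2$ using new list recovery theorems for Reed--Solomon codes. Zhang, Wang, and Kong obtained the explicit constant $0.489$~\cite{ZWK1}, and then proved that every positive constant suffices~\cite{ZWK2}.

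In the other direction, Nielsen and Simkin~\cite{NS} broke the scheme at thresholds of order $n/\log n$ over fields of polynomial size. Hoffmann and Simkin~\cite{HS} showed that a constant rate of noise does not stop this attack. Closing the gap between the attacks and the security proofs is raised as an open problem in~\cite{Ngu,ZWK1}. After~\cite{ZWK2}, what remains is the following question: \emph{how fast can $n/t$ grow with $n$?} The results above give no explicit rate of growth. We obtain a power of $\log n$ when the leakage is slightly noisy and the field is not much larger than $n$. Table~\ref{tab} compares the statements.

\begin{table}[ht]
\centering
\caption{Thresholds for arbitrary 1-bit leakage functions and arbitrary evaluation points.}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Threshold & Prime $p>n$ & Noise\\
\midrule
Sun--Wootters~\cite{SW}, Nguyen~\cite{Ngu} & secure at $(1/2-\delta)n$ & any & not needed\\
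Zhang--Wang--Kong~\cite{ZWK1} & secure at $0.489n$ & any & not needed\\
Zhang--Wang--Kong~\cite{ZWK2} & secure at $cn$, any fixed $c>0$ & any & not needed\\
\textbf{This work} & secure at $O\bigl(n\sqrt{\log\log n/\log n}\bigr)$ & $p\le n(\log n)^{O(1)}$ & any fixed positive rate\\
Attacks~\cite{NS,HS} & broken at $\Omega(n/\log n)$ & $p\le n^{O(1)}$ & constant rate tolerated\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contribution and Main Techniques}

The field size enters our bounds through the parameter
\[
\lambda=\log(p/n)+\log\log n .
\]
It is $O(\log\log n)$ when $p\le n(\log n)^{O(1)}$, and in particular when $p$ is the smallest prime that the scheme allows.\vspace{0.5em}

\noindent\textbf{Main result} (Theorem~\ref{thm:main}). Let each party leak $m$ arbitrary bits of its share, and let each party's message be erased independently with probability $\eta$. For large $n$, Shamir's scheme is $2e^{-\eta t/3}$-resilient whenever
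\[
t\ \ge\ 80\,n\sqrt{\frac{m\lambda}{\eta\log n}} .
\]

For one bit, a fixed $0<\eta\le1/2$ and $p\le n(\log n)^{O(1)}$, the largest secure ratio $n/t$ therefore lies between $(\log n)^{1/2-o(1)}$ and $O(\log n)$. The noise rate may also tend to zero. For example, $\eta=(\log n)^{-1/2}$ still allows $n/t=(\log n)^{1/4-o(1)}$ over these fields.\vspace{0.5em}

\noindent\textbf{A result without noise} (Theorem~\ref{thm:packed}). Consider packed Shamir sharing with privacy threshold $k$ over a prime field with $p\le n^2$, and let the parties broadcast $B$ bits interactively. The transcript reveals at most
\[
\max\{0,\,B-k\log_2p\}+O(\lambda n)
\]
bits about the secrets. The first term is what one learns by spending the $B$ bits on entire shares. The error term is $o(k\log p)$ when $p\le n(\log n)^{O(1)}$ and $k=\omega(n\log\log n/\log n)$.\vspace{0.5em}

These results do not close the gap completely. The main theorem needs noise, and it gives a sublinear threshold only for $p=n^{1+o(1)}$. It also leaves the correct power of $\log n$ somewhere between $1/2$ and $1$. The constants are not optimized, and the statements are of asymptotic interest. The proof has four steps.\vspace{0.5em}

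\noindent\textit{List recovery with large lists.} We use the interpolation with hidden derivatives of Brakensiek, Chen, Putterman, Zhang, and Zheng~\cite{BCP}. With $w$ derivatives, their analysis takes multiplicity $w^3$. We count unknowns and constraints by a generating function and show that multiplicity $O(w\log w)$ is enough. This matters because the degree of the interpolating polynomial in the derivatives must stay below $p$. We can then take $w$ of order $n/\log n$. As a result, if $p\le n^2$, $\bX$ is uniform on a coset of a Reed--Solomon code of dimension $k$, and $f_i:\F_p\to[0,1]$, then
\begin{equation}\label{eq:intro}
\E\prod_i f_i(X_i)\le e^{O(\lambda n)}\Bigl(\prod_i\E f_i+p^{-k}\Bigr).
\end{equation}
Here list recovery is applied to the shares themselves, whereas \cite{SW,Ngu,ZWK1} apply it to Fourier frequencies.\vspace{0.5em}

\noindent\textit{A single round of shifts.} For one leaked bit, \eqref{eq:intro} is worse than the trivial bound. Its use is that the loss does not grow when the functions become sparser. Our starting point is the high support estimate of~\cite[Section~IV-A]{ZWK1}. There a fourth power is bounded by an average of products of four shifted functions, and a decorrelation lemma replaces the codeword by a uniform vector while the shifts are held fixed. That lemma needs rate close to one, so coordinates are first removed by the Cauchy--Schwarz inequality. At low rate this takes about $n/t$ rounds, and each round doubles the number of shifted copies.

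Inequality~\eqref{eq:intro} holds at every rate, so we remove no coordinates. We expand a $q$-th power into $q$ shifted copies, apply~\eqref{eq:intro} once, and take a $q$-th root. The loss becomes $e^{O(\lambda n/q)}$, and $q$ can be of order $t\log n/(mn)$.\vspace{0.5em}

\noindent\textit{Random cosets.} The previous step leaves the $q$-th moment of the same average over a \emph{random} coset. Linear Fourier analysis controls this moment, through a second application of our list recovery bound, now to the dual code.\vspace{0.5em}

\noindent\textit{Adding noise.} Outside a negligible set, the leakage is now at most $\exp\bigl(O(\lambda mn^2/(t\log n))\bigr)$ times as likely as under independent shares. Any $t-1$ shares are independent, so the erasures damp the discrepancy by $e^{-\Omega(\eta t)}$. Comparing the two exponents gives the threshold.

\subsection{Related Works}

\paragraph{Noisy leakage} Erasing each message at random is analogous to the random probing model of Duc, Dziembowski, and Faust~\cite{DDF}. Security is immediate when fewer than $t$ parties are heard, but this requires an erasure rate near $1-t/n$. In our setting almost all parties are heard. The principle that bounded independence removes low-degree terms while noise damps the others is taken from pseudorandomness; see Haramaty, Lee, and Viola~\cite{HLV}. The orthogonal decomposition to which we apply it is the one used for leakage in~\cite{Ngu}.

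\paragraph{List recovery of Reed--Solomon codes} Interpolation with multiplicities is due to Guruswami and Sudan~\cite{GS}. Koetter and Vardy~\cite{KV} let the multiplicities depend on symbol weights. List decoding and list recovery up to capacity over prime fields were obtained in~\cite{BCP,Jer,DKT}. From the last two works, Nguyen~\cite{Ngu} extracted bounds for input lists whose size is a small power of $n$. Our argument needs lists of nearly linear size at low rate. Unlike the bound of~\cite{Jer}, ours depends on $p$, which is harmless here. Separating heavy and light dual codewords goes back, in this area, to~\cite{MPSW,SW}.

\paragraph{Repair of Reed--Solomon codes} Over extension fields~\cite{GW} and over very large prime fields~\cite{CT}, erased symbols can sometimes be recovered with much less communication than the size of the message. Remark~\ref{rem:repair} rules this out for prime fields of near-linear size once $\omega(n\log\log n/\log n)$ symbols are erased.

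\section{Preliminaries}

\textit{Notations.} The letter $p$ always denotes a prime, $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. Vectors are written in bold. An expectation over a finite set is uniform unless a distribution is named. The statistical distance $\mathsf{SD}$ is half of the $\ell_1$ distance. We write $n_0$ for a sufficiently large absolute constant.

\subsection{Shamir's Scheme and Generalized Reed--Solomon Codes}

\begin{definition}[GRS codes]
Let $\alpha_1,\dots,\alpha_n\in\F_p$ be distinct, let $u_1,\dots,u_n\in\F_p$ be nonzero, and let $1\le k\le n$. The corresponding generalized Reed--Solomon (GRS) code of dimension $k$ is $C=\{(u_iP(\alpha_i))_{i\in[n]}:P\in\F_p[Z],\ \deg P<k\}$.
\end{definition}

We use two standard facts~\cite{HP}. Any $k$ coordinates of a uniform element of a coset of $C$ are independent and uniform. If $k<n$, the dual code $C^\perp$ is a GRS code of dimension $n-k$.

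\begin{definition}[Shamir's scheme and its packed version~\cite{Sha,FY}]
Let $1\le s<t\le n$, and let $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_s\in\F_p$ be distinct. To share $\mathbf a\in\F_p^s$, the dealer draws a uniform polynomial $P$ of degree less than $t$ with $P(\beta_j)=a_j$ for all $j$, and gives $P(\alpha_i)$ to party $i$. The \emph{privacy threshold} is $k=t-s$. The case $s=1$, $\beta_1=0$ is the $(n,t)$-Shamir scheme.
\end{definition}

For fixed secrets, the share vector is uniform on a coset of the GRS code of dimension $k$ with multipliers $u_i=\prod_j(\alpha_i-\beta_j)$.

\subsection{Leakage Models}

\begin{definition}[Noisy local leakage]
Fix functions $\ell_i:\F_p\to\{0,1\}^m$ and $0<\eta\le1$. Let $S\subseteq[n]$ contain each index with probability $1-\eta$, independently of the other indices and of the shares $\bX$. The adversary's \emph{view} is $\bigl(S,(\ell_i(X_i))_{i\in S}\bigr)$. The scheme is \emph{$\varepsilon$-resilient against $m$-bit local leakage with erasure rate $\eta$} if, for all $\ell_1,\dots,\ell_n$, the views for any two secrets have statistical distance at most $\varepsilon$.
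\end{definition}

An adversary can fill each erased position with a uniform message. Resilience with erasures therefore implies resilience when each message is replaced by a uniform one with probability $\eta$. For $m=1$, this flips each bit with probability $\eta/2$.

\begin{definition}[Interactive leakage]
In a \emph{$B$-bit protocol}, the parties broadcast at most $B$ bits, one at a time. The previous bits determine whether the protocol stops, who speaks next, and which function of the speaker's share is sent. Writing $\tau$ for the transcript, the \emph{maximal leakage}~\cite{IWK} about the secrets is
\[
\mathcal L=\log\sum_\tau\max_{\mathbf a}\Pr[\tau\mid\mathbf a].
\]
\end{definition}

For every prior on the secrets, $\mathcal L$ bounds their mutual information with the transcript, and the transcript multiplies the probability of guessing them by at most $e^{\mathcal L}$~\cite{IWK}. There are at most $2^B$ transcripts. The share vectors that produce a given transcript form a product set, and these product sets partition $\F_p^n$.

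\subsection{Fourier Analysis and Orthogonal Decomposition}

Put $\chi(x)=\exp(2\pi\sqrt{-1}\,x/p)$ and $\widehat f(y)=\E_xf(x)\chi(-xy)$. Then $f(x)=\sum_y\widehat f(y)\chi(xy)$ and $\sum_y|\widehat f(y)|^2=\E|f|^2$.

\begin{lemma}[Efron--Stein decomposition, {\cite[Section~8.3]{OD}}]\label{lem:es}
Let $g$ be a real function on a product of $n$ finite probability spaces. Let $\mathsf E_S$ be conditional expectation given the coordinates in $S$, and put $g_A=\sum_{S\subseteq A}(-1)^{|A\setminus S|}\mathsf E_Sg$. Then $g=\sum_{A\subseteq[n]}g_A$, and the $g_A$ are pairwise orthogonal. Moreover, $\mathsf E_Sg_A$ equals $g_A$ if $A\subseteq S$ and equals $0$ otherwise.
\end{lemma}

The defining formula also gives $\|g_A\|_1\le2^{|A|}\|g\|_1$.

\subsection{Polynomial Differential Equations}

The Hasse derivatives of $P\in\F_p[Z]$ are defined by $P(Z+T)=\sum_{j\ge0}P^{[j]}(Z)T^j$. For $\Phi\in\F_p[Z,Y_0,\dots,Y_w]$, write
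\[
\Phi[P](Z)=\Phi\bigl(Z,P(Z),P^{[1]}(Z),\dots,P^{[w]}(Z)\bigr),
\]
and let $\deg_Y\Phi$ be the total degree in $Y_0,\dots,Y_w$. The next lemma is a version of a result of Kopparty~\cite{Kop}. It is where we use that the field is prime, and we prove it in Appendix~\ref{app:ode}.

\begin{lemma}\label{lem:ode}
Let $\Phi\ne0$ and $1\le k\le p$. Suppose that $\deg_Y\Phi<p$ and $\deg_Z\Phi+(k-1)\deg_Y\Phi<p^2$. Then at most $p^{2w+5}$ polynomials $P\in\F_p[Z]$ of degree less than $k$ satisfy $\Phi[P]=0$.
\end{lemma}

\section{Bounds for Large Lists}

We first construct a differential equation that every codeword of large weight must satisfy. We then bound the number of these codewords and the total weight of all the others.

\subsection{Interpolation}

The local substitution and the weighting of monomials in the next proof are adapted from~\cite{BCP}. The choice of parameters and the count differ.

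\begin{proposition}\label{prop:interp}
Let $\alpha_1,\dots,\alpha_n\in\F_p$ be distinct, and let $w\ge1$ be an integer. Let $M_{i,y}$, for $i\in[n]$ and $y\in\F_p$, be nonnegative integers with
\begin{equation}\label{eq:budget}
\sum_{(i,y):\,M_{i,y}>0}e^{M_{i,y}/w}\le nw .
\end{equation}
There is a nonzero $\Phi\in\F_p[Z,Y_0,\dots,Y_w]$ with $\deg_Z\Phi<5nw$ and $\deg_Y\Phi<w(\log w+4)$ such that, for every $P\in\F_p[Z]$ and every $i$, the polynomial $\Phi[P]$ vanishes at $\alpha_i$ to order at least $M_{i,P(\alpha_i)}$.
\end{proposition}

\begin{proof}
For $\bc=(c_1,\dots,c_w)\in\mathbb Z_{\ge0}^w$, write $Y^{\bc}=\prod_{j=1}^wY_j^{c_j}$, $|\bc|=\sum_jc_j$ and $\omega(\bc)=\sum_jjc_j$. For an integer $W\ge0$ to be chosen, we seek $\Phi$ in the span of the monomials
\begin{equation}\label{eq:monomials}
Z^aY_0^bY^{\bc},\qquad 0\le a<5nw,\quad 0\le b<w,\quad |\bc|\le w(\log w+3),\quad \omega(\bc)\le W.
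\end{equation}
Every such $\Phi$ satisfies the degree bounds. Let $N(W)$ be the number of these monomials.

We next describe the constraints. For each pair $(i,y)$, introduce new variables $T,E$ and define
\[
\Phi_{i,y}=\Phi\Bigl(\alpha_i+T,\ \ y+E-\sum_{j=1}^w(-T)^jY_j,\ \ Y_1,\dots,Y_w\Bigr).
\]
We require the coefficient of $T^aE^bY^{\bc}$ in $\Phi_{i,y}$ to be zero whenever
\begin{equation}\label{eq:constraint}
a+(w+1)b<M_{i,y}.
\end{equation}
These are homogeneous linear conditions on $\Phi$.

To see that they suffice, let $P(\alpha_i)=y$. Expanding $P$ at $\alpha_i+T$ with increment $-T$ gives $y=\sum_{j\ge0}(-T)^jP^{[j]}(\alpha_i+T)$. Hence
\[
P(\alpha_i+T)=y+E_P(T)-\sum_{j=1}^w(-T)^jP^{[j]}(\alpha_i+T),
\]
where $T^{w+1}$ divides $E_P$. Substituting $E=E_P(T)$ and $Y_j=P^{[j]}(\alpha_i+T)$ turns $\Phi_{i,y}$ into $\Phi[P](\alpha_i+T)$. By~\eqref{eq:constraint}, every surviving monomial becomes a multiple of $T^{M_{i,y}}$.

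Many of the conditions hold automatically. Give $T$ weight $-1$, give $E$ weight $0$, and give $Y_j$ weight $j$. The expressions substituted for $Z$ and $Y_0$ contain only monomials of weight at most $0$. Thus $T^aE^bY^{\bc}$ can occur in $\Phi_{i,y}$ only if $\omega(\bc)\le W+a$. The number of nontrivial conditions is therefore at most
\[
N'(W)=\sum_{(i,y)}\ \sum_{\substack{a,b\ge0\\a+(w+1)b<M_{i,y}}}\bigl|\{\bc:\omega(\bc)\le W+a\}\bigr|.
\]

It remains to find $W$ with $N(W)>N'(W)$, which we do by averaging. Put
\[
x=e^{-1/w},\qquad \Xi=\frac1{1-x}\sum_{\bc}x^{\omega(\bc)}=\frac1{1-x}\prod_{j=1}^w\frac1{1-x^j}.
\]
If $\bc$ is drawn with probability proportional to $x^{\omega(\bc)}$, its entries are independent geometric variables with
\[
\E c_j=\frac1{e^{j/w}-1}\le\frac wj,\qquad \operatorname{Var}c_j=\frac1{4\sinh^2(j/2w)}\le\frac{w^2}{j^2}.
\]
So $|\bc|$ has mean at most $w(\log w+1)$ and variance at most $2w^2$. By Chebyshev's inequality, $|\bc|\le w(\log w+3)$ with probability at least $1/2$. Summing over $W\ge\omega(\bc)$ for each monomial in~\eqref{eq:monomials}, we obtain
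\begin{equation}\label{eq:unknowns}
\sum_{W\ge0}x^WN(W)\ge\tfrac52\,nw^2\,\Xi .
\end{equation}
For the conditions, summing over all integers $W\ge\omega(\bc)-a$ gives
\[
\sum_{W\ge0}x^W\bigl|\{\bc:\omega(\bc)\le W+a\}\bigr|\le e^{a/w}\,\Xi .
\]
Since $\sum_{0\le a<h}e^{a/w}\le we^{h/w}$ for every integer $h$, each $M\ge1$ satisfies
\[
\sum_{a+(w+1)b<M}e^{a/w}\le\sum_{b\ge0}we^{M/w-b}\le2we^{M/w}.
\]
Together with~\eqref{eq:budget}, this gives $\sum_{W\ge0}x^WN'(W)\le2nw^2\,\Xi$, which is smaller than the right side of~\eqref{eq:unknowns}. For some $W$ there are thus more unknowns than conditions, and a nonzero solution exists.
\end{proof}

\subsection{Weighted List Recovery}

Part (b) below converts a count of codewords into a bound on a weighted sum. It plays the role of the weighted counting lemmas in~\cite{Ngu} and~\cite[Lemma~1]{ZWK1}.

\begin{theorem}\label{thm:list}
Let $V\subseteq\F_p^n$ be a coset of a GRS code of dimension $k$. Let $w\ge1$ be an integer with $w(\log w+9)\le p$, and put $L=p^{2w+5}$. Let $\pi_1,\dots,\pi_n:\F_p\to[0,1]$ satisfy $\sum_y\pi_i(y)\le1$.
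\begin{itemize}
\item[(a)] At most $L$ words $\bx\in V$ satisfy
\begin{equation}\label{eq:heavy}
\prod_{i=1}^n\max\{\pi_i(x_i),1/w\}\ge e^{10n}w^{k-n}.
\end{equation}
\item[(b)] There is a set $\mathcal H\subseteq V$ with $|\mathcal H|\le L$ such that
\[
\sum_{\bx\in V\setminus\mathcal H}\ \prod_{i=1}^n\pi_i(x_i)\le L\bigl(e^{12}(1+\log w)\bigr)^nw^{k-n}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
After an affine change of variable in each coordinate, we may assume that $V=\{(P(\alpha_i))_i:\deg P<k\}$.

(a) Put $M_{i,y}=\lfloor w\log\max\{w\pi_i(y),1\}\rfloor$. If $M_{i,y}>0$, then $e^{M_{i,y}/w}\le w\pi_i(y)$, so~\eqref{eq:budget} holds. Let $\Phi$ be given by Proposition~\ref{prop:interp}. For $\deg P<k$ we have
\begin{equation}\label{eq:degree}
\deg\Phi[P]\le\deg_Z\Phi+(k-1)\deg_Y\Phi<5nw+kw(\log w+4)\le w(k\log w+9n).
\end{equation}
If the word of $P$ satisfies~\eqref{eq:heavy}, then the number of zeros of $\Phi[P]$, counted with multiplicity, is at least
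\[
\sum_iM_{i,P(\alpha_i)}\ge w(k\log w+10n)-n\ge w(k\log w+9n).
\]
Hence $\Phi[P]=0$. Since $k\le n\le p$, the right side of~\eqref{eq:degree} is at most $nw(\log w+9)\le p^2$. Also $\deg_Y\Phi<p$. Lemma~\ref{lem:ode} now gives the claim.

(b) Increasing the weights if necessary, assume that each $\pi_i$ is a probability distribution. Put
\[
\kappa=1+\log w,\qquad U=w^{n-k}(e^{10}\kappa)^{-n},\qquad \sigma_i(y)=1/\max\{\pi_i(y),1/w\}\in[1,w].
\]
Let $\mathcal H=\{\bx\in V:\prod_i\sigma_i(x_i)\le U\}$. Its elements satisfy~\eqref{eq:heavy}, so $|\mathcal H|\le L$. We show that the remaining words have total weight at most $4^nL/U$. This suffices because $4\le e^2$. It is trivial if $U<1$, so assume $U\ge1$.

For each $i$, draw $w$ samples $\xi_{i,1},\dots,\xi_{i,w}$ from $\pi_i$, all independently, and define random weights
\[
\pi_i'(y)=\frac1\kappa\sum_{r:\,\xi_{i,r}=y}\frac1r .
\]
Their total is at most $1$. By (a), for every outcome of the samples, at most $L$ words satisfy~\eqref{eq:heavy} with $\pi'$ in place of $\pi$. Call these words \emph{selected}.

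Fix $\bx\in V\setminus\mathcal H$. Choose $\theta\in[0,1)$ with $\prod_i\sigma_i(x_i)^\theta=U$, and put $r_i=\lfloor\sigma_i(x_i)^\theta\rfloor$. Then
\[
1\le r_i\le w,\qquad r_i\pi_i(x_i)\le1,\qquad 2^{-n}U\le\prod_ir_i\le U.
\]
Suppose that $x_i$ occurs among $\xi_{i,1},\dots,\xi_{i,r_i}$ for every $i$. Then $\prod_i\pi_i'(x_i)\ge\kappa^{-n}/U=e^{10n}w^{k-n}$, so $\bx$ is selected. This event has probability
\[
\prod_i\bigl(1-(1-\pi_i(x_i))^{r_i}\bigr)\ge\prod_i\frac{r_i\pi_i(x_i)}2\ge4^{-n}U\prod_i\pi_i(x_i).
\]
Summing over $\bx\in V\setminus\mathcal H$ gives a lower bound on the expected number of selected words. That number is at most $L$, and the claim follows.
\end{proof}

\begin{remark}
Let $R=k/n$, and let $\pi_i$ be uniform on a list of size at most $e^{-10}w^{1-R}$. By part (a), at most $p^{2w+5}$ codewords lie in the product of the lists. For $p=n^{O(1)}$, this is $e^{o(n)}$ for every $w=o(n/\log n)$. For $p=n^{1+o(1)}$ and fixed $0<R<1$, the exponent $1-R$ cannot be increased, since random lists of size $\lceil2p^{1-R}\rceil$ contain at least $2^n$ codewords on average.
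\end{remark}

\section{Bounds for Product Averages}

Throughout this section, $n\ge n_0$, $n<p\le n^2$, and $\lambda=\log(p/n)+\log\log n\ge1$. Let $C\subseteq\F_p^n$ be a GRS code of dimension $1\le k<n$, and let $\bX$ be uniform on a coset $V$ of $C$. For functions $f_1,\dots,f_n:\F_p\to[0,1]$, write
\[
F(\bx)=\prod_{i=1}^nf_i(x_i),\qquad \mu=\prod_{i=1}^n\E f_i=\E_{\bv\in\F_p^n}F(\bv).
\]

\subsection{A Coarse Bound for Every Coset}

\begin{proposition}\label{prop:coarse}
Under the assumptions of this section, $\E F(\bX)\le e^{20\lambda n}(\mu+p^{-k})$.
\end{proposition}

\begin{proof}
We may assume $\mu>0$. Apply Theorem~\ref{thm:list}(b) to $V$ with $\pi_i=f_i/(p\,\E f_i)$ and $w=\lfloor n/(2\log n)\rfloor$. For large $n$,
\[
w(\log w+9)\le n,\qquad L\le e^{3n},\qquad 1+\log w\le\log n,\qquad 1\le p/w\le3(p/n)\log n.
\]
We use $F\le1$ on $\mathcal H$, and $F(\bx)=p^n\mu\prod_i\pi_i(x_i)$ elsewhere. Dividing the sum of $F$ over $V$ by $|V|=p^k$ gives
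\[
\E F(\bX)\le Lp^{-k}+L(e^{12}\log n)^n(p/w)^{n-k}\mu\le\Bigl(3e^{15}\,\frac pn\log^2n\Bigr)^n(\mu+p^{-k}).
\]
The logarithm of the base is at most $17+2\lambda\le20\lambda$.
\end{proof}

\subsection{Moments over a Random Coset}

Define $G(\bv)=\E_{\bh\in C}F(\bv+\bh)$ for $\bv\in\F_p^n$. Norms of $G$ refer to the uniform measure on $\F_p^n$.

\begin{proposition}\label{prop:moment}
Put $L_1=\exp(5\sqrt n\log n)$. Under the assumptions of this section, for every $q\ge2$,
\[
\|G\|_q\le L_1\bigl(\mu+e^{13\lambda n/q}\,n^{-k/(2q)}\bigr).
\]
\end{proposition}

\begin{proof}
Fourier inversion and the orthogonality of characters give
\[
G(\bv)=\sum_{\by\in C^\perp}\chi(\langle\by,\bv\rangle)\prod_i\widehat{f_i}(y_i).
\]
The weights $\pi_i=|\widehat{f_i}|^2$ have total $\E f_i^2\le1$. Apply Theorem~\ref{thm:list}(b) to $C^\perp$, which has dimension $n-k$, with $w=\lceil\sqrt n\,\rceil$. For large $n$, this $w$ is admissible, $L\le L_1$, and $e^{12}(1+\log w)\le e^{13\lambda}$.

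Write $G=G_1+G_2$, where $G_1$ collects the terms with $\by\in\mathcal H$. Since $f_i\ge0$, we have $|\widehat{f_i}|\le\E f_i$, and so $|G_1|\le L_1\mu$ everywhere. By Parseval's identity,
\[
\|G_2\|_2^2=\sum_{\by\in C^\perp\setminus\mathcal H}\prod_i\pi_i(y_i)\le L_1e^{13\lambda n}n^{-k/2}.
\]
The function $G'=\max\{G-L_1\mu,0\}$ is at most $1$ and at most $|G_2|$. As $q\ge2$, it follows that $\|G'\|_q^q\le\|G_2\|_2^2$. The claim now follows from $0\le G\le L_1\mu+G'$.
\end{proof}

\subsection{From a Random Coset to Every Coset}

\begin{theorem}\label{thm:sharp}
Under the assumptions of this section, for every integer $q$ with $2\le q\le\log n$,
\[
\E F(\bX)\le e^{34\lambda n/q}\bigl(\mu+n^{-k/(2q)}\bigr).
\]
\end{theorem}

\begin{proof}
Let $\bh^1,\dots,\bh^q$ be independent and uniform on $C$, and independent of $\bX$. For each value of $\bX$, the vectors $\bX+\bh^j$ are independent and uniform on $V$. Hence
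\[
\bigl(\E F(\bX)\bigr)^q=\E_{\bh^1,\dots,\bh^q}\ \E_{\bX}\prod_{j=1}^qF(\bX+\bh^j).
\]
Now fix the shifts. The inner product equals $\prod_i\varphi_i(X_i)$, where $\varphi_i(x)=\prod_jf_i(x+h_i^j)$ takes values in $[0,1]$. Applying Proposition~\ref{prop:coarse} to the $\varphi_i$ gives
\[
\E_{\bX}\prod_{j=1}^qF(\bX+\bh^j)\le e^{20\lambda n}\Bigl(\E_{\bv\in\F_p^n}\prod_{j=1}^qF(\bv+\bh^j)+p^{-k}\Bigr).
\]
Averaging over the shifts turns the expectation on the right into $\E_{\bv}G(\bv)^q$. Taking $q$-th roots and using Proposition~\ref{prop:moment}, we get
\[
\E F(\bX)\le e^{20\lambda n/q}\bigl(\|G\|_q+p^{-k/q}\bigr)\le2L_1e^{33\lambda n/q}\bigl(\mu+n^{-k/(2q)}\bigr).
\]
For large $n$ we have $2L_1\le e^{n/\log n}\le e^{\lambda n/q}$, which finishes the proof.
\end{proof}

\section{Proof of the Main Theorems}

\subsection{Noisy Leakage at Sublinear Thresholds}

\begin{theorem}[Main theorem]\label{thm:main}
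Let $n\ge n_0$, let $p>n$ be prime, and put $\lambda=\log(p/n)+\log\log n$. Let $m\ge1$ and $t$ be integers, let $0<\eta\le1$, and suppose that
\begin{equation}\label{eq:hyp}
80\,n\sqrt{\frac{m\lambda}{\eta\log n}}\le t\le n .
\end{equation}
Then the $(n,t)$-Shamir scheme over $\F_p$, with any distinct nonzero evaluation points, is $2e^{-\eta t/3}$-resilient against $m$-bit local leakage with erasure rate $\eta$.
\end{theorem}

\begin{proof}
Condition~\eqref{eq:hyp} forces $\lambda\le\log n$, so $p\le n^2$. It also gives $t\ge2$, so $k=t-1$ satisfies $t/2\le k<n$. Choose
\[
q=\Bigl\lfloor\frac{t\log n}{20mn}\Bigr\rfloor .
\]
By~\eqref{eq:hyp}, the quantity inside the floor is at least $(t/n)^2\log n/(20m)\ge320$. Hence $2\le q\le\log n$ and $q\ge t\log n/(40mn)$. Using~\eqref{eq:hyp} again, we find
\begin{equation}\label{eq:params}
\frac{34\lambda n}q\le\frac{1360\,\lambda mn^2}{t\log n}\le\frac{\eta t}4,\qquad n^{-k/(2q)}\le e^{-5mn}.
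\end{equation}

Fix the leakage functions and a secret. Let $\mathcal P$ be the distribution of the noiseless leakage $(\ell_i(X_i))_{i\in[n]}$. Let $\mathcal Q$ be the corresponding distribution for independent uniform shares. It is a product distribution and does not depend on the secret. For a leakage string $\bz$, apply Theorem~\ref{thm:sharp} to the indicators of the sets $\ell_i^{-1}(z_i)$. By~\eqref{eq:params},
\begin{equation}\label{eq:pointwise}
\mathcal P(\bz)\le e^{\eta t/4}\bigl(\mathcal Q(\bz)+e^{-5mn}\bigr).
\end{equation}

If $\mathcal Q(\bz)=0$, then one of these sets is empty and $\mathcal P(\bz)=0$. So the density $\nu=\mathcal P/\mathcal Q$ is well defined on the support of $\mathcal Q$. From now on, norms and conditional expectations refer to $\mathcal Q$. Write $\nu=\nu'+\nu''$, where $\nu'$ agrees with $\nu$ on the strings with $\mathcal Q(\bz)\ge e^{-5mn}$ and is zero elsewhere. By~\eqref{eq:pointwise},
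\begin{equation}\label{eq:split}
\|\nu'\|_2^2\le\|\nu'\|_\infty\|\nu'\|_1\le2e^{\eta t/4},\qquad
\|\nu''\|_1\le2^{mn}\cdot2e^{n/4}e^{-5mn}\le2e^{-4n}.
\end{equation}

In the notation of Lemma~\ref{lem:es}, let $\Pi g=\sum_{|A|\ge t}g_A$. Any $t-1$ shares are independent and uniform, so $\mathsf E_S\nu=1$ whenever $|S|<t$. Hence $\nu_\emptyset=1$ and $\nu_A=0$ for $0<|A|<t$. In other words,
\[
\nu-1=\Pi\nu'+\Pi\nu''.
\]
The second term is small even without noise:
\[
\|\Pi\nu''\|_1\le\sum_{A\subseteq[n]}2^{|A|}\|\nu''\|_1\le2\cdot3^ne^{-4n}\le e^{-2n}.
\]
For the first term, let $S$ be the random set of unerased positions. It contains a fixed set $A$ with probability $(1-\eta)^{|A|}$. By Lemma~\ref{lem:es} and~\eqref{eq:split},
\[
\E_S\|\mathsf E_S\Pi\nu'\|_2^2=\sum_{|A|\ge t}(1-\eta)^{|A|}\|\nu'_A\|_2^2\le e^{-\eta t}\|\nu'\|_2^2\le2e^{-3\eta t/4}.
\]

Given $S$, the unerased messages have density $\mathsf E_S\nu$ with respect to their distribution under $\mathcal Q$. The statistical distance between the real view and the view for independent uniform shares is therefore
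\[
\tfrac12\,\E_S\|\mathsf E_S(\nu-1)\|_1\le\tfrac12\bigl(\sqrt2\,e^{-3\eta t/8}+e^{-2n}\bigr)\le e^{-\eta t/3}.
\]
Here we used the Cauchy--Schwarz inequality for $\Pi\nu'$, and the fact that $\mathsf E_S$ does not increase the $L_1$ norm for $\Pi\nu''$. The bound holds for every secret, so the triangle inequality completes the proof.
\end{proof}

Appendix~\ref{app:attack} recalls why a threshold of order $n/\log p$ is necessary in the same model when $\eta\le1/2$.

\subsection{Noiseless Leakage from Packed Secrets}

\begin{theorem}\label{thm:packed}
Let $n\ge n_0$, let $p$ be a prime with $n<p\le n^2$, and put $\lambda=\log(p/n)+\log\log n$. Consider packed Shamir sharing over $\F_p$ with privacy threshold $k$ and any evaluation points. The maximal leakage of every $B$-bit protocol satisfies
\begin{equation}\label{eq:packed}
\mathcal L\le\max\{0,\,B\log2-k\log p\}+21\lambda n .
\end{equation}
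If $n\le B\le\frac14k\log n$, then also $\mathcal L\le136\,\lambda nB/(k\log n)+1$.
\end{theorem}

\begin{proof}
Let $\mu_\tau$ be the density in $\F_p^n$ of the product set that produces the transcript $\tau$. Then $\sum_\tau\mu_\tau=1$. Proposition~\ref{prop:coarse} gives $\Pr[\tau\mid\mathbf a]\le e^{20\lambda n}(\mu_\tau+p^{-k})$ for every $\mathbf a$. Summing over at most $2^B$ transcripts, we obtain $e^{\mathcal L}\le e^{20\lambda n}(1+2^Bp^{-k})$, which implies~\eqref{eq:packed}.

For the second bound, take $q=\lfloor k\log n/(2B)\rfloor$. Then $2\le q\le\log n$, $q\ge k\log n/(4B)$, and $n^{-k/(2q)}\le2^{-B}$. Using Theorem~\ref{thm:sharp} in place of Proposition~\ref{prop:coarse} gives $e^{\mathcal L}\le2e^{34\lambda n/q}$, as required.
\end{proof}

Broadcasting $j$ entire shares, with $k\le j\le t$, takes $j\lceil\log_2p\rceil$ bits and has $\mathcal L=(j-k)\log p$. So~\eqref{eq:packed} is tight up to $O(\lambda n)$ for all $B\le t\log_2p$. The second bound applies when every party leaks one noiseless bit. If $s=k=\omega\bigl(n\sqrt{\lambda/\log n}\bigr)$ secrets are packed, it shows that the adversary learns $o(1)$ bits per secret.

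\begin{remark}[Repair]\label{rem:repair}
Take a Reed--Solomon code of dimension $t$ over a prime field with $p\le n^2$. Suppose that $n\ge\max\{t,n_0\}$ helpers run a $B$-bit protocol whose transcript determines $s<t$ erased symbols. Then $\mathcal L=s\log p$. If $s\log p>21\lambda n$, inequality~\eqref{eq:packed} gives $B\log2\ge t\log p-21\lambda n$. For $p\le n(\log n)^{O(1)}$ and $s=\omega(n\log\log n/\log n)$, this means $B\ge(1-o(1))\,t\log_2p$. Downloading $t$ entire symbols is then asymptotically optimal, even among nonlinear and interactive schemes.
\end{remark}

\appendices

\section{Proof of the Solution Count}\label{app:ode}

\begin{proof}[Proof of Lemma~\ref{lem:ode}]
Put $d=\deg_Y\Phi$. We show by induction on $d$ that there are at most $d\,p^{2w+4}$ solutions. This suffices since $d<p$. If $d=0$, then $\Phi[P]=\Phi\ne0$, and there are no solutions.

Let $d\ge1$, let $j$ be the largest index such that $Y_j$ occurs in $\Phi$, and put $\Psi=\partial\Phi/\partial Y_j$. Since $d<p$, the polynomial $\Psi$ is nonzero. It satisfies the hypotheses of the lemma and has $\deg_Y\Psi\le d-1$. By induction, at most $(d-1)p^{2w+4}$ solutions have $\Psi[P]=0$.

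Consider a solution with $\Psi[P]\ne0$. As $\deg\Psi[P]<p^2$, there is $\beta\in\F_{p^2}$ with $\Psi[P](\beta)\ne0$. Put $\gamma_i=P^{[i]}(\beta)$, so that
\[
P^{[i]}(\beta+T)=\sum_{r\ge0}\binom{i+r}i\gamma_{i+r}T^r.
\]
Fix $r\ge1$ with $j+r<k$, and expand the identity $\Phi[P](\beta+T)=0$ modulo $T^{r+1}$. Only $\gamma_0,\dots,\gamma_{j+r}$ occur. The last of these occurs only through the term $\binom{j+r}j\gamma_{j+r}T^r$ in the argument $Y_j$. The coefficient of $T^r$ therefore gives an equation
\[
\Psi(\beta,\gamma_0,\dots,\gamma_j)\binom{j+r}j\gamma_{j+r}=\Theta_r(\beta,\gamma_0,\dots,\gamma_{j+r-1}),
\]
where the polynomial $\Theta_r$ does not depend on $P$. The first factor on the left equals $\Psi[P](\beta)\ne0$. The binomial coefficient is nonzero in $\F_p$ because $j+r<k\le p$.

Thus $(\beta,\gamma_0,\dots,\gamma_j)$ determines every $\gamma_i$ with $i<k$, and hence determines $P$. There are at most $(p^2)^{w+2}$ such tuples, which completes the induction.
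\end{proof}

\section{The Attack with Erasures}\label{app:attack}

For comparison with Theorem~\ref{thm:main}, we record the attack of~\cite{NS,HS} in our model.

\begin{proposition}
Let $n\ge n_0$, $\eta\le1/2$ and $t\log p\le n/100$. For every $(n,t)$-Shamir scheme over $\F_p$, there are 1-bit leakage functions such that, for each secret, the view with erasure rate $\eta$ determines the secret with probability at least $1-e^{-n/10}$.
\end{proposition}

\begin{proof}
Choose the functions $\ell_i:\F_p\to\{0,1\}$ independently and uniformly. Two distinct polynomials of degree less than $t$ differ at more than $n-t\ge0.9n$ evaluation points. At each such point, their leaked bits differ independently with probability $1/2$. By Hoeffding's inequality, they differ in fewer than $n/4$ positions with probability at most $e^{-0.08n}$. There are at most $p^{2t}\le e^{0.02n}$ pairs of polynomials. So for some choice of the functions, any two of them have leakage strings at Hamming distance at least $n/4$.

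Fix this choice and the dealer's polynomial. The probability that another polynomial agrees with all the unerased bits is at most $p^t\eta^{n/4}\le e^{0.01n}2^{-n/4}\le e^{-n/10}$.
\end{proof}

\end{document}
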